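# Exact Rate Exponents for Divide-and-Conquer Empirical Risk Minimization with Deep Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a smooth decision boundary and Tsybakov's noise condition, the standard risk bound for deep neural network (DNN) classifiers falls short of the Mammen–Tsybakov rate. Hu, Liu, Shang and Cheng attributed the gap to variation of the noise exponent along the boundary, and proposed fitting separate networks on separate regions. Their argument compares upper bounds. We prove matching lower bounds for empirical 0-1 loss minimization over ReLU networks whose width and depth exceed a constant. We assume a two-sided separation condition with a finite, Hölder continuous exponent, and regions made of cells of a polylogarithmic grid. Let $[\kappa^-,\kappa^+]$ be the range of the exponent, $w^\pm=\kappa^\pm/(\kappa^\pm+1)$, and $\rho$ the ratio of the boundary's dimension to its smoothness. Up to logarithms, the best worst-case rate with $J$ networks is $n^{-r_J}$, where

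$$\frac1{r_J}=2+\frac{\rho^Jw^+-w^-}{1+\rho+\dots+\rho^{J-1}}.$$

For capacities below $n/\mathrm{polylog}(n)$, one fixed distribution enforces the lower bound for every minimizer, even when the regions and architectures are chosen from the data. If $\kappa^-<\kappa^+$, a single network is polynomially suboptimal. If also $\rho\ne1$, about $\log\log n/|\log\rho|$ networks are necessary and sufficient to reach the limiting rate up to logarithms.

## 1. Introduction

A network classifier is usually analyzed by bounding its approximation error and its stochastic error, and choosing its size to balance the two. For a smooth boundary under Tsybakov's noise condition, this yields the rate of Kim, Ohn and Kim (2021), which is slower than the lower bound of Mammen and Tsybakov (1999). The loss could come from the analysis or from the classifier.

Hu, Liu, Shang and Cheng (2022), henceforth HLSC, suggested a mechanism. Well separated parts of the boundary call for a large network, while noisy parts call for a small one. They bounded the risk of one network in terms of both the smallest and the largest local noise exponent. They then improved the bound by fitting $(\log n)^{d-1}$ networks on a grid. This leaves open whether a single network really is slower, and how many networks are needed. We answer both questions for empirical 0-1 loss minimization under two-sided localized separation.

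- **The local bound of HLSC is sharp up to logarithms.** We construct one boundary on which every empirical minimizer suffers both error terms of that bound. This requires a marginal density bounded below and a capacity of at most $n/\mathrm{polylog}(n)$. In that range, no choice of width and depth above a fixed constant improves the exponent. Under Tsybakov's condition alone, the same holds for the Kim–Ohn–Kim exponent.

- **We determine the best exponent for every number of networks.** The optimum is over all network sizes and all ways of grouping the cells of a polylogarithmic grid. For a finite, nonconstant noise exponent, each additional network gives a polynomial gain. The gains in the exponent shrink geometrically, so order $\log\log n$ networks are necessary and sufficient for the limiting rate. The exception is the critical smoothness $\rho=1$, where the order is $\log n/\log\log n$.

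The main step is to show that a network with spare capacity is forced to use it harmfully. It can lower its training error by moving the boundary in the noisiest area, and no accurate network of the same size achieves a comparable reduction.

## 2. Preliminary

Let $m=d-1\ge1$ and write $x=(u,t)\in[0,1]^m\times[0,1]$. Lebesgue measure is denoted by $\mathbb Q$, and $\sigma(z)=\max\{z,0\}$. Constants $c,C>0$ depend only on the fixed parameters of the model. They never depend on $n$, a region, a network size or the number of regions. We write $a_n\preceq b_n$ if $a_n\le b_n\log^Cn$ for all large $n$, and $a_n\approx b_n$ if this holds in both directions. We adopt the usual measurability conventions for suprema.

### 2.1 Binary classification

We observe $n$ independent copies $(x_i,y_i)$ of $(x,y)$. The labels $\pm1$ are equally likely, and $x$ has conditional density $p$ given $y=1$ and $q$ given $y=-1$. A set $G$ is identified with the classifier that predicts $1$ on $G$. Let $G^*$ be the Bayes set.

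For $A\subset[0,1]^m$, the excess risk over $A$ and its empirical version are

$$\mathcal E_A(G)=\frac12\int_{(G\triangle G^*)\cap(A\times[0,1])}|p-q|,\qquad 
\widehat{\mathcal E}_A(G)=\frac1n\sum_{i:\,x_i\in A\times[0,1]}y_i(\mathbb I_{G^*}-\mathbb I_G)(x_i).$$

We omit the subscript when $A=[0,1]^m$. An *empirical minimizer over $\mathcal G$ on $A$* is a member of $\mathcal G$ with the fewest training errors in $A\times[0,1]$. Equivalently, it minimizes $\widehat{\mathcal E}_A$.

### 2.2 Smooth boundary assumption

Put $G_f=\{(u,t)\in[0,1]^d:t\le f(u)\}$. Fix $\beta,R>0$ and $k\in\{1,\dots,m\}$. Let $\mathcal H$ consist of the functions $f:[0,1]^m\to[1/4,3/4]$ of the form

$$f(u)=\frac12+\sum_{I\subset\{1,\dots,m\},\ |I|=k}f_I(u_I),$$

where each $f_I$ lies in the $\beta$-Hölder ball of radius $R$ on $\mathbb R^k$. We assume $G^*=G_{f^*}$ with $f^*\in\mathcal H$, and set

$$\rho=k/\beta .$$

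The case $k=d-1$ is the boundary fragment model. The case $k=1$ is the additive model, which HLSC use to illustrate dimension-free rates.

### 2.3 Separation assumption

Tsybakov's condition (N) with exponent $\kappa$ states that $\mathbb Q(|p-q|\le\tau)\le C\tau^\kappa$ for small $\tau$. The associated Mammen–Tsybakov exponent is

$$r(\kappa)=\frac{\kappa+1}{\kappa+2+\rho\kappa}.$$

Following HLSC, we let the exponent be a function $K:[0,1]^m\to(0,\infty]$. The formulas are simpler in terms of

$$w(u)=\frac{K(u)}{K(u)+1}\in(0,1].$$

For example, $1/r(K)=2+(\rho-1)w$. We use three conditions.

- **(M1)** We have $p+q\le C_0$ and, for $t\ne f^*(u)$,
$$\frac1{C_0}\le\frac{\operatorname{sign}(f^*(u)-t)\,(p-q)(u,t)}{|f^*(u)-t|^{1/K(u)}}\le C_0 .$$
- **(M2)** For some $\alpha\in(0,1]$, $|w(u)-w(u')|\le C_K\|u-u'\|_\infty^\alpha$.
- **(M3)** We have $p+q\ge1/C_0$.

The first two are versions of the conditions of HLSC. We impose (M1) on the whole cube, and state (M2) for $w$ so that $K=\infty$ is allowed. Condition (M2) is assumed throughout. Condition (M3) is used only for lower bounds.

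Let $w_A^-$ and $w_A^+$ be the infimum and supremum of $w$ on $A$. Let $w^\pm$ and $\kappa^\pm$ be the extreme values of $w$ and $K$ on $[0,1]^m$. Condition (M1) implies (N) with exponent $\kappa^-$, since $\mathbb Q(|p-q|\le\tau)\le2(C_0\tau)^{\kappa^-}$ for $\tau<1/C_0$.

Let $\mathcal P(K)$ be the set of distributions satisfying (M1) for some $f^*\in\mathcal H$. We take $C_0\ge4^{1/w^-}/w^-$. Every $f^*\in\mathcal H$ then occurs in $\mathcal P(K)$ with a uniform marginal. Indeed, let $\gamma_+,\gamma_-\in[1/C_0,1]$ be the integrals of $g=|f^*-t|^{1/K}$ over $G^*$ and its complement. Take $p+q=2$, with $p-q=\gamma_-g$ on $G^*$ and $p-q=-\gamma_+g$ elsewhere.

### 2.4 DNN in classification

For $k=d-1$ and under (N), Kim, Ohn and Kim (2021) bounded the excess risk of a hinge loss minimizer over sparse ReLU networks, up to logarithms, by

$$n^{-\frac{\beta(\kappa+1)}{\beta(\kappa+2)+(d-1)(\kappa+1)}}.\tag{1}$$

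In Section 3.1 of their preprint they ask whether the suboptimality comes from using the hinge loss in place of the 0-1 loss. HLSC and Meyer (2023) reach the exponent $r(\kappa)$ when the separation has the same order from above and below. Zhang, Shi and Zhou (2025) obtain optimal rates under assumptions on the conditional probability. We know of no earlier lower bound matching (1) or the local bound of HLSC.

Lower bounds for empirical minimizers in other models go back to Birgé and Massart (1993). Lecué (2007) treats penalized selection among finitely many classifiers. Chatterjee (2014) and Kur and Rakhlin (2021) treat least squares over convex classes. From this literature we take the strategy of finding a distant competitor that beats every nearby candidate. Bounding approximation error from below through combinatorial dimension is also classical (Maiorov and Ratsaby, 1999).

We need only two properties of networks. Fix a large constant $b\ge1/\alpha$, and put $\lambda=\log^bn$ and $\zeta=n^{-6}$. A class $\mathcal G$ of subsets of $[0,1]^d$ is *regular with capacity* $V\in[1,n]$ if the following hold.

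- **(R1)** $\min\{\mathrm{VC}(\mathcal G),n\}\le\lambda V$.
- **(R2)** For each $f\in\mathcal H$ there is a function $\phi_f$ with $G_{\phi_f}\in\mathcal G$ and $\|\phi_f-f\|_\infty\le\lambda V^{-1/\rho}$, where $\phi_f=f$ if $f\equiv1/2$. Moreover, step functions can be added to $\phi_f$ in the following sense. Cut an axis-parallel cube $Q\subset[0,1]^m$ of side at least $1/n$ into $T\le V/\lambda$ equal slabs along the first coordinate. For any union $B$ of slabs and any $\delta\in[0,1]$, there is $\phi$ with $G_\phi\in\mathcal G$ such that $\phi=\phi_f+\delta\mathbb I_B$ at all points farther than $\zeta$ from the boundaries of the slabs.

A network defines a classifier either as $G_\phi$, with input $u$, or as $\{F\ge0\}$, with input $x$. The next result holds for both conventions. Width and depth are understood as upper bounds.

**Proposition 1.** *There is a constant $N_0$ such that, for $b$ and $n$ large enough, the following ReLU classes are regular.*

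*(a) Fully connected networks of width $N\ge N_0$ and depth $L\ge N_0$ with unrestricted weights. The capacity is $\min\{N^2L^2,n\}$.*

*(b) Networks with at most $S\ge N_0\log n$ nonzero parameters, depth $L\in[N_0\log n,\log^2n]$, width $N\ge\max\{N_0,S/\log^2n\}$, and any weight bound in $[1,\infty]$. The capacity is $\min\{S,n\}$.*

To allow data-driven architectures, we fix for each $n$ a *catalogue* of at most $n^b$ regular classes. It may, for instance, contain all classes in (a) with $N^2L^2\le n$.

## 3. Main results – the exact rate of one network

### 3.1 Localized convergence analysis

A *region* is a nonempty union of closed cells of the grid of mesh $1/M$ on $[0,1]^m$, for some integer $M\le\lambda$. For a region $A$ and a capacity $V$, define the approximation term and the stochastic term by

$$a=V^{-1/(\rho w_A^+)},\qquad s=(V/n)^{1/(2-w_A^-)}.\tag{2}$$

**Theorem 2.** *Fix $\bar w<1$. There are a constant $C_*$ and a function $f_0\in\mathcal H$, not depending on $n$, with the following property. Let $n$ be large and $P\in\mathcal P(K)$. With probability at least $1-n^{-2}$, the statements below hold simultaneously for all regions $A$, all catalogue classes $\mathcal G$ of capacity $V\le n/\log^{C_*}n$, and all empirical minimizers $\widehat G$ over $\mathcal G$ on $A$.*

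*(i) $\mathcal E_A(\widehat G)\preceq a+s$.*

*(ii) If (M3) holds, $w_A^-\le\bar w$ and $s\ge a\log^{C_*}n$, then $\mathcal E_A(\widehat G)\succeq s$.*

*(iii) If (M3) holds, $w_A^-\le\bar w$ and $f^*=f_0$, then $\mathcal E_A(\widehat G)\approx a+s$.*

Part (i) is a uniform version of the bounds in Section 3.2 of HLSC. The new statements are (ii) and (iii). Part (ii) holds for every boundary in $\mathcal H$, including a flat one. Part (iii) shows that the bound of HLSC is attained on both sides of the optimal size.

To optimize over the size, put $D(A)=2-w_A^-+\rho w_A^+$. Since $a^{\rho w_A^+}s^{2-w_A^-}=1/n$, we have

$$\min\{a,s\}\le n^{-1/D(A)}\le\max\{a,s\},\tag{3}$$

with equality when $V=n^{\rho w_A^+/D(A)}$.

### 3.2 Suboptimality of a single network

Taking $A=[0,1]^m$ and $\bar w=w^-$ gives the following.

**Corollary 3.** *Let $\kappa^-<\infty$, and let $P\in\mathcal P(K)$ satisfy (M3) with $f^*=f_0$. For large $n$, with probability at least $1-n^{-2}$, every empirical minimizer over every catalogue class of capacity at most $n/\log^{C_*}n$ satisfies*

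$$\mathcal E(\widehat G)\succeq n^{-1/(2-w^-+\rho w^+)}.$$

*In particular, let $k=d-1$, $0<\kappa<\infty$ and $w(u)=(\kappa+u_1)/(\kappa+1)$. Then $P$ satisfies (N) with exponent $\kappa$, and the lower bound is (1).*

Thus passing from the hinge loss to the 0-1 loss does not improve (1). The bound is simultaneous over the catalogue, so it also applies to an architecture selected by cross-validation, by a size penalty or by an oracle.

**Remark 4 (Hinge loss).** Corollary 3 covers hinge loss minimization over the networks $F$ of Proposition 1(a) when the output is clipped to $[-1,1]$. Let $R_n$ denote training error. The clipped empirical hinge loss equals $\int_{-1}^1R_n(\{F\ge\tau\})\,d\tau$. This is at least $2\min R_n$, and shifting and rescaling a 0-1 minimizer gives equality. Hence, for a hinge minimizer $F$ and almost every $\tau\in[-1,1]$, the set $\{F\ge\tau\}$ is a 0-1 minimizer. So is $\{F\ge0\}$, which agrees with $\{F\ge\tau\}$ on the sample for $\tau<0$ close to zero.

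## 4. Main results – how many networks are needed

### 4.1 Global convergence analysis

A *$J$-design* partitions the cells of one grid, with $M\le\lambda$, into at most $J$ regions and assigns a regular class to each region. An *output* of the design is a classifier that agrees on each region with an empirical minimizer for that region. An ordinary DNN classifier has $J=1$. The construction of HLSC takes $M\asymp\log n$ and makes each cell a region.

Define $r_J$ by

$$\frac1{r_J}=2+\frac{\rho^Jw^+-w^-}{1+\rho+\dots+\rho^{J-1}}.\tag{4}$$

**Theorem 5.** *Assume $\kappa^+<\infty$, or assume $J=1$ and $\kappa^-<\infty$. Take $C_*$ and $f_0$ from Theorem 2, with $\bar w=w^+$ or $\bar w=w^-$ respectively. The following hold for large $n$, uniformly in $J$.*

*(i) There is a $J$-design with fully connected networks, chosen using $K$ and $\rho$, with the following property. For every $P\in\mathcal P(K)$, with probability at least $1-n^{-2}$, all its outputs satisfy $\mathcal E(\widehat G)\preceq n^{-r_J}$.*

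*(ii) Let $P\in\mathcal P(K)$ satisfy (M3) with $f^*=f_0$. With probability at least $1-n^{-2}$, we have $\mathcal E(\widehat G)\succeq n^{-r_J}$ for every output of every $J$-design that uses catalogue classes of capacity at most $n/\log^{C_*}n$.*

*(iii) With no restriction on the capacities and no catalogue,*

$$\inf_{J\text{-designs}}\ \sup_{P\in\mathcal P(K)}\ \mathbb E\sup_{\text{outputs }\widehat G}\mathcal E(\widehat G)\ \approx\ n^{-r_J}.\tag{5}$$

The design in (i) groups the cells by the value of $w$. It divides $[w^-,w^+]$ into consecutive intervals with lengths proportional to $\rho^{-1},\dots,\rho^{-J}$. Distant cells with similar separation share one network.

### 4.2 Reaching the limiting rate

As $J\to\infty$, $r_J$ tends to the Mammen–Tsybakov exponent at the least favourable value of $K$:

$$r_\infty=\min\{r(\kappa^-),r(\kappa^+)\}=\begin{cases}r(\kappa^-),&\rho\le1,\\ r(\kappa^+),&\rho\ge1.\end{cases}$$

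Summing the geometric series in (4) gives

$$\frac1{r_J}-\frac1{r_\infty}=(w^+-w^-)\times\begin{cases}\dfrac{|1-\rho|}{e^{J|\log\rho|}-1},&\rho\ne1,\\[2ex] 1/J,&\rho=1.\end{cases}\tag{6}$$

The risk (5) is within a power of $\log n$ of $n^{-r_\infty}$ exactly when (6) is $O(\log\log n/\log n)$. This proves the next result.

**Corollary 6.** *Let $\kappa^-<\kappa^+<\infty$. Then $r_1<r_2<\cdots$, so for no fixed $J$ is (5) the minimax rate over $\mathcal P(K)$. For a sequence $J=J_n$, the risk (5) is within a power of $\log n$ of $n^{-r_\infty}$ if and only if*

$$J_n\ge\frac{\log\log n-\log\log\log n}{|\log\rho|}-O(1)\quad(\rho\ne1),\qquad J_n=\Omega\Big(\frac{\log n}{\log\log n}\Big)\quad(\rho=1).$$

**Remark 7 (The grid classifier).** Section 3.4 of HLSC states the rate $n^{-r(\kappa^-)}$, up to logarithms, for their grid classifier. Our bounds show that this statement needs two qualifications. Their gluing of the local networks does not affect either one, since it changes the classifier only on strips of measure $O(n^{-2}\log n)$.

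First, suppose $\rho>1$ and $\kappa^-<\kappa^+<\infty$. Theorem 5(ii) gives the lower bound $n^{-r(\kappa^+)}$, which is polynomially larger than $n^{-r(\kappa^-)}$.

Second, suppose $\rho\le1$ and $\alpha<1$. Take $w(u)=w^-+(w^+-w^-)u_1^\alpha$ with $w^-<w^+<1$. A cell $A$ touching $\{u_1=0\}$ has $D(A)=1/r_\infty+\rho(w^+-w^-)M^{-\alpha}$. With $M\asymp\log n$, Theorem 2(iii) and (3) give a loss of a factor $\exp(c\log^{1-\alpha}n)$. A finer grid is therefore required.

## 5. Numerical illustration

The table evaluates (4) when $K$ ranges over $[1/5,5]$. The entries are values of the formula, not simulation results.

| | $r_1$ | $r_2$ | $r_3$ | $r_\infty$ |
|---|---|---|---|---|
| $\rho=1/2$ | 0.444 | 0.493 | 0.509 | 0.522 |
| $\rho=1$ | 0.375 | 0.429 | 0.450 | 0.500 |
| $\rho=2$ | 0.286 | 0.327 | 0.341 | 0.353 |

In the first and last rows, three networks close more than four fifths of the gap between $r_1$ and $r_\infty$.

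## 6. Discussion

The mechanism proposed by HLSC does occur, and (4) gives its exact cost. A size constraint is one budget shared by the whole region. If the budget is large enough for the best separated part, the minimizer overfits the noisiest part.

The results have several limits. They concern empirical minimizers over regular classes, and do not restrict arbitrary estimators that output a network. Penalties on the magnitude of coefficients, such as that of Tsybakov and van de Geer (2005), are outside their scope. So are cross-entropy, the unclipped hinge loss and networks of depth below $N_0$. Above capacity $n/\log^{C_*}n$ we bound only the worst minimizer, which leaves room for well chosen interpolants. Finally, we do not know whether partitions finer than a polylogarithmic grid can improve (4).

## 7. Technical details

Call a cell of the grid of mesh $1/(M\lfloor\lambda\rfloor)$, with $M\le\lambda$, a *fine cube*. There are at most $\lambda^{2m+1}$ fine cubes, and each has side $\ell\in[\lambda^{-2},2/\lambda]$. Every region is a union of fine cubes with disjoint interiors. Since $b\ge1/\alpha$, both $w$ and $1/w$ vary by at most $C/\log n$ on a fine cube. We repeatedly use that $z^{C/\log n}$ is bounded above and below by positive constants when $n^{-C}\le z\le n^C$.

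Let $\Delta_G(u)$ be the length of $\{t:(u,t)\in G\triangle G^*\}$, and let $v_A(G)=\int_A\Delta_G$.

**Lemma 8.** *Under (M1), $\mathcal E_A(G)\ge c\,v_A(G)^{1/w_A^-}$ for all measurable $A$ and $G$. If $\epsilon=\min\{1,\|\phi-f^*\|_\infty\}$, then $v_A(G_\phi)\le\epsilon$ and $\mathcal E_A(G_\phi)\le C_0\epsilon^{1/w_A^+}$.*

*Proof.* Note that $1+1/K=1/w$. Among sets of length $\Delta\le1$, the integral of $|t-f^*(u)|^{1/K(u)}$ is smallest on the interval centred at $f^*(u)$. There it equals $2w(u)(\Delta/2)^{1/w(u)}$, which is at least $c\Delta^{1/w_A^-}$ for $u\in A$. Integrate over $A$ and apply Jensen's inequality to $\Delta_G\mathbb I_A$ on $[0,1]^m$.

For the second claim, each fibre of $G_\phi\triangle G^*$ has length at most $\epsilon$, and $|p-q|\le C_0\epsilon^{1/K(u)}$ on it. ∎

*Road map.* Section 7.1 constructs a boundary that is hard to approximate on every fine cube. Section 7.2 bounds from above and below how much a class can gain by fitting noise. Section 7.3 combines these bounds to prove Theorem 2. Section 7.4 treats the networks, and Section 7.5 optimizes the partition.

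### 7.1 Approximation error

Fix a nonzero, nonnegative $\psi\in C_c^\infty((0,1)^k)$ and write $u'=(u_1,\dots,u_k)$. For independent uniform signs $\xi_{jl}$, set

$$f_\xi(u)=\frac12+c_0\sum_{j\ge1}j^{-2}2^{-j\beta}\sum_{l\in\{0,\dots,2^j-1\}^k}\xi_{jl}\,\psi(2^ju'-l).$$

The bumps at one level have disjoint supports, so level $j$ has $\beta$-Hölder norm at most $Cc_0j^{-2}$. For small $c_0$, every $f_\xi$ therefore belongs to $\mathcal H$.

**Lemma 9.** *For large $n$, the following holds with probability at least $1-n^{-2}$ over $\xi$. If (M1) holds with $f^*=f_\xi$, then $\mathcal E_A(G)\succeq a$ for all regions $A$, all catalogue classes $\mathcal G$ with $\lambda V<n$, and all $G\in\mathcal G$.*

*Proof.* Fix a class and a fine cube $Q$ of side $\ell$. By (R1), $H=\lambda V$ bounds the VC dimension. Let $j$ be the least integer with $(\ell2^{j-1})^k\ge H\log^2n$. Then $2^j\preceq V^{1/k}$, $j\le C\log n$, and $\ell2^j\ge4$ for large $n$.

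The projection of $Q$ on the first $k$ coordinates contains $U$ dyadic cubes of side $2^{-j}$, where

$$U\ge(\ell2^j-2)^k\ge(\ell2^{j-1})^k\ge H\log^2n.$$

Each of the corresponding bumps has $L_1(Q)$ norm $\mu=c_0j^{-2}2^{-j(\beta+k)}\ell^{m-k}\|\psi\|_1$. Put $\eta=\mu U/8$. Then

$$\eta\ge cj^{-2}2^{-j\beta}\ell^m\succeq V^{-1/\rho}.$$

Fix an integrable function $h$ and condition on all levels other than $j$. Consider the part of $Q$ over one of the $U$ dyadic cubes. The two values of its sign give functions at $L_1$ distance $2\mu$ there, so at least one is at distance $\mu$ or more from $h$. The signs are independent, and Hoeffding's inequality gives

$$\mathbb P\big(\|h-f_\xi\|_{L_1(Q)}<2\eta\big)\le e^{-U/8}.$$

Let $h_G(u)$ be the length of $\{t:(u,t)\in G\}$, so that $\|h_G-h_{G'}\|_1\le\mathbb Q(G\triangle G')$. By Haussler (1995), $\mathcal G$ has an $\eta$-net for the latter distance with at most $e(H+1)(2e/\eta)^H\le e^{CH\log n}$ elements. Outside an event of probability $e^{CH\log n-U/8}\le e^{-(\log^2n)/16}$, we conclude that

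$$v_Q(G)\ge\|h_G-f_\xi\|_{L_1(Q)}\ge\eta\qquad\text{for all }G\in\mathcal G.$$

Take a union bound over the classes and the fine cubes.

Given $A$, choose a fine cube $Q\subset A$ that contains a maximizer of $w$ on $A$. Then $1/w_Q^-\le1/w_A^++C/\log n$, and Lemma 8 gives

$$\mathcal E_A(G)\ge\mathcal E_Q(G)\succeq V^{-1/(\rho w_Q^-)}\ge ca.\qquad∎$$

By the Borel–Cantelli lemma, almost every $f_\xi$ has this property for all large $n$. We let $f_0$ be one such function.

### 7.2 Stochastic error

**Lemma 10.** *Let $P\in\mathcal P(K)$. With probability at least $1-n^{-3}$, for all regions $A$, all catalogue classes $\mathcal G$ with $\lambda V<n$, and all $G\in\mathcal G$,*

$$|\widehat{\mathcal E}_A(G)-\mathcal E_A(G)|\preceq\sqrt{v_A(G)V/n}+V/n .$$

*For the deterministic member $G=G_{\phi_{f^*}}$ of each class, this also holds with $V$ replaced by $1$.*

*Proof.* We use the relative deviation inequality of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a class of sets with growth function $\Pi$, it implies that with probability at least $1-\tau$ every member $E$ satisfies

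$$|P_n(E)-P(E)|\le C\big(\sqrt{P(E)\gamma}+\gamma\big),\qquad\gamma=\frac{\log(8\Pi(2n)/\tau)}{n}.$$

Apply this to the sets $(G'\cap(Q\times[0,1]))\times\{y\}$, where $Q$ is a fine cube, $y=\pm1$, and $G'$ is $G\setminus G^*$ or $G^*\setminus G$ for some $G\in\mathcal G$. Each such set has probability at most $C_0v_Q(G)$. Sauer's lemma gives $\Pi(2n)\le4\lambda^{2m+1}(2n+1)^{\lambda V}$, so $\gamma\preceq V/n$ when $\tau=n^{-b-4}$.

The quantity $\widehat{\mathcal E}_A(G)-\mathcal E_A(G)$ is a signed sum of at most $4\lambda^{2m}$ such deviations. This proves the first claim. For the second, use the one-element class $\{G_{\phi_{f^*}}\}$. Finish with a union bound over the catalogue. ∎

Let $\Omega_n$ be the event that no sample point has its $u$-coordinate within $\zeta$ of a slab boundary, for any division of any fine cube into $T\le n$ equal slabs. For one division, the excluded set has measure at most $Cn\zeta$. Hence

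$$\mathbb P(\Omega_n^c)\le C\lambda^{2m+1}n^3\zeta\preceq n^{-3}.$$

The next lemma shows that the fluctuation allowed by Lemma 10 is attained.

**Lemma 11.** *Let $P\in\mathcal P(K)$ satisfy (M3), and let $C_*$ and $n$ be large. For a fine cube $Q$ and a catalogue class $\mathcal G$ of capacity $V\le n/\log^{C_*}n$, put*

$$\omega=w_Q^-,\qquad T=\lfloor V/\lambda\rfloor,\qquad\delta=(T/n)^{\omega/(2-\omega)}.$$

*With probability at least $1-n^{-2}/2$, the following holds for all such pairs with $\omega\le\bar w$, $T\ge\log^2n$ and $\|\phi_{f^*}-f^*\|_\infty\le\delta$. There is $G\in\mathcal G$ such that, for every region $A\supset Q$,*

$$\widehat{\mathcal E}_A(G)\le\widehat{\mathcal E}_A(G_{\phi_{f^*}})-\Gamma,\qquad\Gamma=c\lambda^{-m}(T/n)^{1/(2-\omega)} .$$

*Proof.* For large $n$ we have $1/n\le\delta\le1/8$. Cut $Q$, of side $\ell$, into equal slabs $Q_1,\dots,Q_T$. Define

$$B_i=\{(u,t):u\in Q_i,\ \phi_{f^*}(u)<t\le\phi_{f^*}(u)+\delta\},\qquad Y_i=\sum_{l:\,x_l\in B_i}y_l .$$

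The sets $B_i$ are deterministic, lie in $[0,1]^d$, and are disjoint up to null sets. Since $T/n=\delta^{2/\omega-1}$,

$$\nu:=n\,\mathbb Q(B_i)=\ell^m\delta^{2-2/\omega}\ge\lambda^{-2m}(n/V)^{1-\bar w}.$$

Thus $\nu\ge\log n$ when $C_*$ is large.

Suppose first that the sample size is Poisson with mean $n$. The $Y_i$ are then independent, and each is a difference of two independent Poisson variables. By (M3), $\operatorname{Var}Y_i\ge\nu/(2C_0)$. On $B_i$ we have $|t-f^*(u)|\le2\delta$, so (M1) gives $|p-q|\le C\delta^{1/\omega-1}$ there. Consequently

$$|\mathbb EY_i|\le C\nu\delta^{1/\omega-1}=C\ell^{m/2}\sqrt\nu=o(\sqrt\nu).$$

By the Berry–Esseen theorem, $Y_i/\sqrt{\operatorname{Var}Y_i}$ is uniformly close in distribution to a standard normal variable. The latter exceeds $1/2$ with probability more than $0.3$. Hence $\mathbb P(Y_i\ge c\sqrt\nu)\ge1/4$ for large $n$. By Hoeffding's inequality, at least $T/8$ indices satisfy $Y_i\ge c\sqrt\nu$, except with probability $e^{-T/32}$.

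A Poisson variable with mean $n$ equals $n$ with probability at least $1/(e\sqrt n)$. For the original sample, the exceptional probability is therefore at most $e\sqrt n\,e^{-T/32}$. As $T\ge\log^2n$, we may take a union bound over all pairs and also assume $\Omega_n$.

Let $B$ be the union of the slabs with $Y_i\ge c\sqrt\nu$, and let $G=G_\phi$ be given by (R2). On $\Omega_n$, the classifier $G$ differs from $G_{\phi_{f^*}}$ on the sample exactly by including the selected sets $B_i$. This lowers $\widehat{\mathcal E}_A$ by at least

$$\frac{cT\sqrt\nu}{8n}=\frac c8\,\ell^{m/2}\delta^{1/\omega}\ge\frac c8\,\lambda^{-m}(T/n)^{1/(2-\omega)}.\qquad∎$$

### 7.3 Localized convergence analysis

*Proof of Theorem 2.* Take $C_*>b$. Work on the event of Lemma 10 and, when (M3) holds, that of Lemma 11. Write $\omega=w_A^-$. Then $V/n=s^{2-\omega}$ and

$$\|\phi_{f^*}-f^*\|_\infty\le\lambda a^{w_A^+}\le\lambda a^\omega.$$

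The weighted arithmetic–geometric mean inequality gives $a^{\omega/2}n^{-1/2}\le a+n^{-1/(2-\omega)}$. Lemmas 8 and 10 therefore yield a constant $C_1$, independent of $C_*$, such that

$$\widehat{\mathcal E}_A(G_{\phi_{f^*}})\le\big(a+n^{-1/(2-\omega)}\big)\log^{C_1}n\tag{7}$$

and, for all $G\in\mathcal G$,

$$|\widehat{\mathcal E}_A(G)-\mathcal E_A(G)|\le\big(\mathcal E_A(G)^{\omega/2}s^{1-\omega/2}+s^{2-\omega}\big)\log^{C_1}n.\tag{8}$$

Put $E=\mathcal E_A(\widehat G)$.

*Part (i).* Since $\widehat{\mathcal E}_A(\widehat G)\le\widehat{\mathcal E}_A(G_{\phi_{f^*}})$, inequalities (7) and (8) give $E\preceq a+s+E^{\omega/2}s^{1-\omega/2}$. As $\omega\le1$, it follows that $E\preceq a+s$.

*Part (ii).* Choose a fine cube $Q\subset A$ with $w_Q^-=\omega$. We first check the hypotheses of Lemma 11. Since $a\le s$, (3) gives $a\le n^{-1/(2+\rho)}$, and hence $V\ge n^{\rho w^-/(2+\rho)}$. Therefore $T\ge V/(2\lambda)\ge\log^2n$. If $C_*w^->2b$, then also

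$$\delta\ge\frac{s^\omega}{2\lambda}\ge\frac{a^\omega\log^{C_*w^-}n}{2\lambda}\ge\lambda a^\omega\ge\|\phi_{f^*}-f^*\|_\infty.$$

Lemma 11 thus applies, and $\Gamma\ge s\log^{-C_2}n$ for a constant $C_2$ independent of $C_*$.

Compare $\widehat G$ with the classifier from that lemma. Using (7) and $n^{-1/(2-\omega)}\le sV^{-1/2}$, we obtain

$$\widehat{\mathcal E}_A(\widehat G)\le-\Gamma+s\big(\log^{-C_*}n+V^{-1/2}\big)\log^{C_1}n\le-\Gamma/2,$$

provided $C_*>C_1+C_2$. Since $E\ge0$, the left side of (8) is at least $\Gamma/2$ at $G=\widehat G$.

The last term in (8) is too small to account for this. Indeed,

$$s^{2-\omega}=s\,(V/n)^{(1-\omega)/(2-\omega)}\le s\log^{-C_*(1-\bar w)/2}n,$$

so $s^{2-\omega}\log^{C_1}n\le\Gamma/4$ when $C_*$ is large. We are left with

$$E^{\omega/2}s^{1-\omega/2}\ge\tfrac14\,s\log^{-C_1-C_2}n .$$

As $\omega\ge w^->0$, this gives $E\succeq s$.

*Part (iii).* Lemma 9 gives $E\succeq a$. If $s<a\log^{C_*}n$, this already implies $E\succeq a+s$. Otherwise apply (ii). The upper bound is (i). ∎

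### 7.4 Verification of (R1, R2)

*Proof of Proposition 1.* We have $G_\phi=\{\phi(u)-t\ge0\}$, and carrying $t\ge0$ through a network costs one unit and one weight per layer. It therefore suffices to prove (R1) for the sets $\{F\ge0\}$ and to construct the functions in (R2) with room to spare.

*Condition (R1).* A ReLU architecture with $W$ parameters and depth $L$ has VC dimension $O(WL\log W)$ (Bartlett, Harvey, Liaw and Mehrabian, 2019). There is nothing to prove if $\lambda V\ge n$, so assume $\lambda V<n$.

In case (a), $W=O(N^2L)$, and the VC dimension is $O(V\log n)$.

In case (b), delete unused units so that the width is at most $S$. There are at most $(CLS^2)^{S+1}$ choices of depth and sparsity pattern, each with VC dimension $O(SL\log S)$. By Sauer's lemma, the class induces at most $\exp(CS\log^4n)$ labelings of any set of at most $n$ points. This proves (R1) for $b\ge5$.

*Condition (R2), case (a).* Let $N'=\lfloor cN/\log N\rfloor$ and $L'=\lfloor cL/\log L\rfloor$ with $c$ small. For $N_0$ large, both are at least $2$. Put $Z=(N'L')^2$, so that $Z\ge c'V/\log^4n$. Lu, Shen, Yang and Zhang (2021, Theorem 1.1 and Propositions 4.3 and 4.4) show that networks of width $O(N'\log N')$ and depth $O(L'\log L')$ can do each of the following.

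1. Approximate any $g\in C^h([0,1]^k)$, for a fixed integer $h\ge1$, with uniform error $O(\|g\|_{C^h}Z^{-h/k})$.
2. For any $0<\zeta'\le1/(3Z)$, compute a function $F_1$ equal to $i$ on $[i/Z,(i+1)/Z-\zeta']$ for all $0\le i<Z$.
3. For any $\theta_0,\dots,\theta_{Z-1}\in[0,1]$, compute a function $F_2$ with $|F_2(i)-\theta_i|\le1/Z$ for all $i$.

Let $h=\lceil\beta\rceil$. Convolve each $f_I$, at bandwidth $Z^{-1/k}$, with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,h-1$ vanish. The result is within $O(Z^{-\beta/k})$ of $f_I$ and has $C^h$ norm $O(Z^{(h-\beta)/k})$. Apply item 1 and sum over $I$. This gives $\phi_f$ with error $O(Z^{-1/\rho})$, which is at most $\lambda V^{-1/\rho}$ for large $b$. The constant $1/2$ is represented exactly.

Now let $Q=\prod_j[e_j,e_j+\ell]$ be cut into $T\le V/\lambda\le Z$ slabs, numbered from $0$. Set $\theta_i=1$ if slab $i$ belongs to $B$, and $\theta_i=0$ otherwise. Put $z(u)=T(u_1-e_1)/(\ell Z)$ and $\zeta'=\zeta/Z$, and define

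$$\chi(u)=\sigma\Big(\min\Big\{1,\ 4F_2(F_1(z(u)))-1,\ \min_j\frac{u_j-e_j}\zeta,\ \min_j\frac{e_j+\ell-u_j}\zeta\Big\}\Big).$$

Since $Z\ge16$, we have $\chi=\mathbb I_B$ at all points farther than $\zeta$ from the slab boundaries. The function $\phi_f+\delta\chi$ is computed by a bounded number of parallel subnetworks. It fits within width $N-1$ and depth $L$ when $c$ is small and $N_0$ is large.

*Condition (R2), case (b).* Let $Z=\lfloor c\min\{N,S/\log n,n\}\rfloor$, so that $Z\ge c'V/\log^2n$. For $Z$ between a constant and $n$, Theorem 5 of Schmidt-Hieber (2020) approximates each $f_I$ uniformly within $O(Z^{-1/\rho})$. The approximating network has width $O(Z)$, depth $O(\log n)$ and $O(Z\log n)$ nonzero parameters, all in $[-1,1]$. Summing gives $\phi_f$.

For each slab in $B$, with first coordinate ranging over $[e,e']$, form the trapezoid

$$\sigma(u_1-e)-\sigma(u_1-e-\zeta)-\sigma(u_1-e'+\zeta)+\sigma(u_1-e').$$

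Add these trapezoids, and take the minimum of the sum and all the functions $\sigma(u_j-e_j)$ and $\sigma(e_j+\ell-u_j)$. The result equals $\zeta\mathbb I_B$ farther than $\zeta$ from the slab boundaries. It uses $O(T)=O(Z)$ parameters in $[-1,1]$. Multiplication by $\delta/\zeta\le n^6$ takes $O(\log n)$ layers of width two with weights in $[-1,1]$. Adding $\phi_f$ gives a network within the stated limits. ∎

### 7.5 Global convergence analysis

The choice of a partition reduces to a problem about intervals.

**Lemma 12.** *If at most $J$ closed intervals $[l_j,h_j]\subset[w^-,w^+]$ cover $[w^-,w^+]$, then*

$$\max_j\,(2-l_j+\rho h_j)\ge1/r_J.$$

*Conversely, let $w^-=z_0\le\dots\le z_J=w^+$ have increments $z_i-z_{i-1}$ proportional to $\rho^{-i}$. Then $2-z_{i-1}+\rho z_i=1/r_J$ for every $i$.*

*Proof.* Any sequence with $z_0=w^-$ and $z_J=w^+$ satisfies

$$\sum_{i=1}^J\rho^{i-1}(\rho z_i-z_{i-1})=\rho^Jw^+-w^-.\tag{9}$$

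Given a cover, put $z_0=w^-$, and let $z_i$ be the largest right endpoint among the intervals with $l_j\le z_{i-1}$. The cover is finite and closed, so the sequence increases strictly until it reaches $w^+$. Each strict increase uses a new interval, and hence $z_J=w^+$. By construction, $\rho z_i-z_{i-1}\le\max_j(\rho h_j-l_j)$. The first claim now follows from (9).

For the geometric increments, $\rho(z_{i+1}-z_i)=z_i-z_{i-1}$. Thus $\rho z_i-z_{i-1}$ does not depend on $i$, and (9) determines its value. ∎

*Proof of Theorem 5.*

*Part (i).* Take $M=\lfloor\lambda\rfloor$ and the geometric thresholds $z_i$ of Lemma 12. Assign each cell to an index $i$ such that the value of $w$ at its centre lies in $[z_{i-1},z_i]$. Each nonempty region $A_i$ obtained in this way satisfies

$$z_{i-1}-C/\log n\le w_{A_i}^-\le w_{A_i}^+\le z_i+C/\log n .$$

On $A_i$ use depth $N_0$ and a width giving capacity $V_i\asymp n^{\rho z_ir_J}$. Lemma 12 gives $V_i/n\asymp n^{-(2-z_{i-1})r_J}$ and $r_J\ge1/(2+\rho)$. In particular, $V_i\le n/\log^{C_*}n$ for large $n$. Both terms in (2) are $O(n^{-r_J})$. Apply Theorem 2(i) to the catalogue formed by these classes, and sum over the at most $\lambda^m$ nonempty regions.

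*Part (ii).* Since $w$ is continuous, the intervals $[w_A^-,w_A^+]$ of the regions of any design cover $[w^-,w^+]$. By Lemma 12, some region has $D(A)\ge1/r_J$. This region satisfies $w_A^-\le\bar w$. Theorem 2(iii) and (3) give

$$\mathcal E(\widehat G)\ge\mathcal E_A(\widehat G)\succeq n^{-1/D(A)}\ge n^{-r_J}.$$

*Part (iii).* The upper bound follows from (i), because $\mathcal E\le1$ and $r_J\le1$.

For the lower bound, fix a large $n$ and a design. Suppose first that all its capacities are at most $n/\log^{C_*}n$. Use its classes as the catalogue. Lemma 9 supplies a boundary for this $n$, with constants that do not depend on the design. Section 2.3 supplies a distribution with that boundary satisfying (M3). The proof of (ii) then applies.

Suppose instead that some region $A$ has capacity $V>n/\log^{C_*}n$. Take $f^*\equiv1/2$. Let $p$ and $q$ be proportional to $|t-1/2|^{1/K(u)}$ on $\{t\le1/2\}$ and $\{t>1/2\}$ respectively, and zero elsewhere. The normalizing factor lies in $[1,C_0]$, so this noiseless distribution belongs to $\mathcal P(K)$.

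Cut a fine cube $Q\subset A$, of side $\ell$, into $T=\lfloor V/\lambda\rfloor$ slabs $Q_i$. Put $\delta=T/(C_0n)$, so that $1\preceq\delta\le1/4$. The expected total number of sample points in the boxes $Q_i\times(1/2,1/2+\delta]$ is at most $nC_0\delta/2=T/2$. By Markov's inequality, at least $T/4$ boxes are empty with probability at least $1/3$.

Apply (R2) with $B$ the union of the slabs whose boxes are empty. On $\Omega_n$, the resulting classifier $G_\phi$ makes no training error, so it is an empirical minimizer on $A$. With probability at least $1/4$, this holds together with

$$v_A(G_\phi)\ge\delta\,(\ell^m/4-Cn\zeta)\succeq1 .$$

By Lemma 8, the expected excess risk of the worst output is then at least $\log^{-C}n$, which exceeds $n^{-r_J}$ for large $n$. ∎
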